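# The Communication Cost of Efficient Distributed Parameter Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

When each sensor in a network observes one variable of a graphical model, the sensors must communicate to estimate their interactions. We determine how many bits per sample they need to match the asymptotic variance of centralized maximum likelihood. If every sensor sends one message to a sink sensor, then for every connected Ising model the achievable rates are exactly the Slepian–Wolf rates: efficient estimation costs as much as transmitting the whole data set. For two parties who interact without limit, and any exponential family on finite alphabets, the minimum rate is the information cost of a task on a single sample. This gives a closed form for every link of every tree-structured Ising model. For Ising models of bounded width on arbitrary graphs and networks, a ratio of matchings to cuts determines the optimal link load within a logarithmic factor.

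## 1. Introduction

A sensor spends much of its energy on its radio. The purpose of distributed learning in a sensor network is therefore to obtain the accuracy of a centralized method without paying to centralize the data. For graphical models this is delicate, because the parameters describe dependence between measurements that are taken at different places.

Liu & Ihler (2012) set the goal of estimating such models with minimum communication, and judged estimators by their asymptotic variance relative to maximum likelihood. Their methods begin once each sensor holds all the measurements of its neighbors. As the sample size grows, this initial exchange dominates the cost. We ask how much of it is necessary, over all protocols and all estimators, if no statistical efficiency is to be lost.

Section 2 gives background on protocols, efficiency and source coding. Section 3 states the optimal rates for one-step and interactive protocols. Section 4 gives the finite-sample bounds behind them and their consequences for networks, and Section 5 works out examples. Section 6 reviews related work and Section 7 concludes. All proofs are in the appendix.

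## 2. Background

### 2.1. Models and protocols for sensor networks

Let $P_\theta(x)\propto\exp(\theta^Tu(x))$, $\theta\in\mathbb R^d$, be a minimal exponential family on a finite product set, with $x=(x_1,\dots,x_p)$. The main case is the Ising model on a connected graph $G=(V,E)$,
$$P_\theta(x)\propto\exp\Big(\sum_{ij\in E}\theta_{ij}x_ix_j+\sum_{i\in V}\theta_ix_i\Big),\qquad x_i\in\{\pm1\},$$
with all parameters unknown. Its *width* is $\lambda=\max_i(|\theta_i|+\sum_j|\theta_{ij}|)$.

There are $n$ independent samples $x^1,\dots,x^n$, and sensor $i$ observes only $X_i=(x_i^1,\dots,x_i^n)$. A *protocol* sends bits according to a schedule fixed in advance. Each bit may depend on the sender's data, the bits it has received, and a shared random seed. Computation is unrestricted. We consider three settings.

- In a **one-step** protocol, each sensor sends one message to a common receiver, which produces the estimate.
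- In a **link** protocol, sensors interact for any number of rounds over given two-way links. The rate of a link counts both directions.
- In a **broadcast** protocol, every bit is heard by all sensors and is counted once.

In the last two settings, each coordinate of the estimate may be produced at any sensor.

**Notation.** For $A\subseteq V$, $x_A$ is one sample of the variables in $A$, $X_A$ is their whole data, and $X=X_V$. We write $H$ for entropy and $I$ for mutual information, in bits. The function $h$ is the binary entropy on $[0,\frac12]$ and equals $1$ beyond $\frac12$, so it is concave and nondecreasing. The seed is regarded as part of every message and transcript.

### 2.2. Efficient estimators

Let $J(\theta)=\operatorname{cov}_\theta(u(x))$ be the Fisher information. A sequence of estimators is *efficient* on an open set $U$ if
$$\sqrt n(\hat\theta-\theta)\rightsquigarrow\mathcal N(0,J(\theta)^{-1})\qquad\text{under every }\theta\in U.$$
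The maximum likelihood estimator (MLE) is efficient, and it is a function of $S=\sum_ku(x^k)$.

Rates $(R_e)$, one for each channel $e$, are *achievable at $\theta$* if the following holds for every $\gamma>0$. There are protocols that are efficient on some neighborhood of $\theta$ and, for large $n$, send at most $n(R_e+\gamma)$ bits on each channel $e$.

A statistic $M$ has Fisher information $n(J-\Delta(M))$, where
$$\Delta(M)=\tfrac1n\,\mathbb E\operatorname{cov}(S\mid M)$$
is the information lost per sample. The following is a consequence of Le Cam's theory.

**Lemma 2.1.** *If $\hat\theta$ is efficient on $U$, then along a subsequence $\Delta(\hat\theta)\to0$ under almost every $\theta\in U$.*

Efficiency therefore requires knowing $S$ to within $o(\sqrt n)$. It does not require knowing $S$ exactly.

### 2.3. Source coding and information cost

By the theorem of Slepian & Wolf (1973), a receiver that holds $X_r$ can recover all the data with probability tending to one, at any rates that strictly satisfy
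$$\sum_{i\in A}R_i\ \ge\ H(x_A\mid x_{A^c})\qquad\text{for all nonempty }A\subseteq V\setminus\{r\}.\tag{1}$$
A receiver with no data needs these inequalities for all nonempty $A\subseteq V$, and the least total rate is then $H(x)$. The same random binning code works for all nearby distributions.

Now let Alice hold $x\in\mathcal X$ and Bob hold $y\in\mathcal Y$. A *one-sample protocol* has finitely many rounds, finite message alphabets and private randomness. Its transcript $\tau$ has a law of the form $f_\tau(x)g_\tau(y)$, and so confines the inputs to the rectangle $\operatorname{supp}f_\tau\times\operatorname{supp}g_\tau$. Its *information cost* under an input law $P$ is
$$\operatorname{cost}_P(\tau)=I(x;\tau\mid y)+I(y;\tau\mid x).$$

**This work.** One might expect that estimating a few parameters is much cheaper than recovering the data. We show that in one step it is no cheaper at all. Interaction can help, and we identify exactly how much it helps between two parties and along a tree. Both lower bounds rest on one device. We represent a vanishing fraction of the samples as pure noise. This hardly changes any entropy, but these samples still move $S$ by order $\sqrt n$, so an efficient protocol must resolve them. It cannot tell them from the other samples, so it must resolve almost all samples.

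## 3. Two Distributed Paradigms

### 3.1. One-step protocols

Suppose first that the receiver is one of the sensors, the sink $r$.

**Theorem 3.1.** *For the Ising model on any connected graph and at any $\theta$, one-step rates $(R_i)_{i\ne r}$ are achievable if and only if they satisfy* (1). *The least total rate is $H(x\mid x_r)$.*

A receiver outside the network can save less than one bit per sample in total, however many sensors there are.

**Corollary 3.2.** *If the receiver has no data, achievable rates satisfy the inequality in* (1) *for every $A\subsetneq V$. The least total rate $R^*$ obeys*
$$H(x)-1\ <\ H(x)-\min_{\emptyset\ne A\subsetneq V}I(x_A;x_{A^c})\ \le\ R^*\ \le\ H(x).$$
*The middle inequality is an equality when $G$ is a tree and all $\theta_i=0$.*

### 3.2. Interactive protocols

With interaction, nobody needs to learn all the data. Let $\psi:\mathcal X\times\mathcal Y\to\mathbb R^d$. Call a rectangle *flat* if $\psi(x,y)=a(x)+b(y)$ on it for some functions $a,b$. Call a one-sample protocol *flattening* if the rectangle of each of its transcripts is flat, and define
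$$C(P,\psi)=\inf\{\operatorname{cost}_P(\tau):\ \tau\text{ is flattening}\}.\tag{2}$$

If both parties know a flat rectangle containing each sample, each can add up its own terms. A further $O(\log n)$ bits then give $\sum_k\psi(x^k,y^k)$ exactly. No other method does better, even though efficiency tolerates an error of $o(\sqrt n)$.

**Theorem 3.3.** *Divide the variables of any minimal exponential family on a finite product set between two parties. A total rate $R$ is achievable at $\theta$ if and only if $R\ge C(P_\theta,u)$. At any larger rate, the parties can compute the MLE exactly with probability tending to one.*

## 4. Analysis of the Lost Information

The lower bounds follow from two inequalities that hold for every $n$. The first has no hidden dependence on the graph.

**Theorem 4.1.** *Let $M$ be the messages of a one-step protocol for an Ising model of width $\lambda$. Let $\varepsilon$ be the average of the diagonal entries of $\Delta(M,X_r)$ over the edges of a spanning tree of $G$. If $\sqrt\varepsilon\le1-\tanh\lambda$, then*
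$$H(X\mid M,X_r)\le2n(p-1)\,h(\sqrt\varepsilon).$$

So a sink that retains nearly all the Fisher information also has nearly all the Shannon information.

**Theorem 4.2.** *Let $P$ be a positive law on a finite set $\mathcal X\times\mathcal Y$, and let $\psi:\mathcal X\times\mathcal Y\to\mathbb R^d$. There is a constant $K=K(P,\psi)$ with the following property. Suppose a two-party protocol on $n$ samples sends $nR$ bits, and its transcript $\Pi$ satisfies $\mathbb E\|S-\mathbb E[S\mid\Pi]\|^2\le n\varepsilon$, where $S=\sum_k\psi(x^k,y^k)$. Then*
$$R\ge C(P,\psi)-K\varepsilon^{1/4}.$$

The function $\psi$ is arbitrary. Taking it to be an influence function bounds the cost of reproducing any asymptotically linear estimator to first order, including the joint pseudo-likelihood estimator.

### 4.1. Optimal rates in networks

In this subsection the model is an Ising model. Liu & Ihler (2012) take the links to be the edges of $G$. On a tree, that setting has an exact solution. Let $P_{ij}$ be the marginal law of $(x_i,x_j)$.

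**Theorem 4.3.** *If $G$ is a tree and the links are its edges, then $(R_{ij})$ is achievable if and only if $R_{ij}\ge C(P_{ij},x_ix_j)$ for every edge.*

Next let the links form any connected network on $V$, with capacities $w_e>0$. The optimal *load* $L^*$ is the least $L$ for which the rates $(Lw_e)$ are achievable. Let $w(A)$ be the capacity of the links leaving $A$. Let $\nu(A)$ be the size of a largest matching of $G$ between $A$ and $A^c$, and put
$$\Lambda=\max_{\emptyset\ne A\subsetneq V}\ \nu(A)/w(A).$$

**Theorem 4.4.** *For every graph, network and $\theta$,*
$$\log_2(1+e^{-2\lambda})\,\Lambda\ \le\ L^*\ \le\ O(\log p)\,\Lambda .$$
*If the network is a tree, then $L^*\le\Lambda$. For broadcast, the least total rate is at least $\log_2(1+e^{-2\lambda})$ times the matching number of $G$, and at most its vertex cover number.*

At $\theta=0$ the bounds coincide for tree networks, and for broadcast on bipartite graphs.

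### 4.2. Illustration on one edge

For two spins, a rectangle is flat exactly when it fixes one of them. Write their law as $P(x,y)\propto\exp(\vartheta xy+\vartheta_1x+\vartheta_2y)$. After swapping the spins and changing their signs, we may assume $\vartheta_1\ge\vartheta_2\ge0$. Put $\kappa=e^{-2\vartheta}$, $s=e^{-2\vartheta_1}$ and $t=e^{-2\vartheta_2}$.

**Proposition 4.5.** *With this notation,*
$$C(P,xy)=H(x\mid y)-\frac{s\,D(t)}{(1+\kappa s+\kappa t+st)\ln2},\tag{3}$$
$$D(t)=\int_t^1(v-t)\Big(\frac{\kappa}{v^2(1+\kappa v)}+\frac{\kappa}{v(\kappa+v)}\Big)dv .$$

By Theorem 3.1, the one-step rate from $x$ to $y$ is $H(x\mid y)$. Interaction therefore helps exactly when both fields are nonzero. With no fields, the rate is $h(1/(1+e^{2|\vartheta|}))$ however many rounds are used. With $\vartheta=0$ and $\vartheta_1=\vartheta_2=1$, interaction lowers it from $0.527$ to $0.355$ bits. With $\vartheta=0$ and $s=t\to0$, it lowers the rate from about $t\log_2(1/t)$ to about $2t/\ln2$, so the gain is unbounded.

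## 5. Examples

**Star graphs.** Take zero fields and all couplings equal to $0.5$, so that $h(1/(1+e))\approx0.84$.

| Protocol | Total bits per sample |
|---|---|
| Raw exchange with all neighbors | $2(p-1)$ |
| Best one-step, outside receiver | $0.84\,p$ |
| Best one-step to the hub, or best link protocol | $0.84\,(p-1)$ |
| Best broadcast | $0.84$ |

In the last row the hub broadcasts a Slepian–Wolf hash, and each leaf computes the statistic of its own edge. The cut around one leaf shows that this is optimal. The work falls on the leaves, as it does in the max consensus method of Liu & Ihler.

**Grids and complete graphs.** Let the links be the edges of $G$, with unit capacities. A square grid has $\Lambda=1$. Sending one endpoint's raw data over each link gives load $1$, which is optimal as $\lambda\to0$. A complete graph has $\Lambda=1/\lceil p/2\rceil$, so $O(\log p/p)$ bits per sample on each link suffice.

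**Coding across samples.** The direct analogue of (2) fails for many parties. Cabello et al. (1996) give 18 vectors $v_i\in\{0,\pm1\}^4$ that form nine orthogonal bases, with each vector in two of them. Join two vectors if they share a basis. An independent set has at most $9/2$ vertices, so a vertex cover has at least 14.

Let $x_i\in\{1,\dots,m\}$, with statistics $x_i$ and $x_ix_j$, and take $\theta=0$. A one-sample broadcast protocol that makes $u$ additive must fix the variables of a vertex cover, so it reveals at least $14\log_2m$ bits.

Instead, split the samples into blocks of four. Let sensor $i$ announce the line through its block in direction $v_i$. There are at most $4m^3$ such lines. Each block is then $z_i+c_iv_i$ with $z_i$ public. On an edge, the term $c_ic_j\langle v_i,v_j\rangle$ vanishes, so $S$ is a sum of locally known terms. The rate is at most $13.5\log_2m+9$, which is smaller for large $m$.

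## 6. Related Work

Local estimators for graphical models were developed further by Meng et al. (2013), Massam & Wang (2013) and Mizrahi et al. (2014), who assume access to neighborhood data. The communication bounds of Duchi et al. (2014) concern machines that hold independent samples.

Estimation from separately compressed dependent sources was studied by Zhang & Berger (1988) and Ahlswede & Burnashev (1990), and is surveyed by Han & Amari (1998). Zia et al. (2007) and El Gamal & Lai (2015) considered whether efficiency requires Slepian–Wolf rates. The latter showed, with the code of Körner & Marton (1979), that the total rate can be lower for symmetric binary sources. Our results supply the converse: all the other Slepian–Wolf constraints are necessary. Those constraints form the omniscience region of Csiszár & Narayan (2004).

The closest earlier converse is that of Ahlswede & Csiszár (1981). They showed that computing a joint type *exactly* from one message needs the Slepian–Wolf rate; see also Han & Kobayashi (1987). That argument uses sensitivity to a single sample, which is lost when an error of $o(\sqrt n)$ is allowed. Gap-Hamming bounds (Chakrabarti & Regev, 2012) allow such errors, but give $\Omega(n)$ bits without the rate. Hadar et al. (2019) found the minimax error per bit for a correlation when samples are unlimited. For dependent sources, their converse reveals a variable that decouples every sample, which loses a constant factor. To our knowledge, the minimum rate for efficiency was unknown even for two dependent symmetric bits.

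The chain rule and block coding that we use for information cost are standard (Wyner & Ziv, 1976; Ma & Ishwar, 2011; Braverman & Rao, 2011). The new step is that approximating one sum forces a protocol to flatten almost every sample. The concavity method and the gradual protocol behind Proposition 4.5 follow the analyses of the AND function by Ma & Ishwar (2013) and Braverman et al. (2013).

## 7. Conclusion

Efficient estimation has an exact price in bits for one-step protocols with a sink, for two interacting parties, and for trees. In one step, the price is that of the data. Three questions remain: the last bit for an outside receiver, the exact rates on networks with cycles, and the full trade-off between rate and variance. We have counted only communication. On general graphs, passing from $S$ to the MLE is computationally hard (Bresler et al., 2014).

## Appendix: Proofs

### A. Proof of Lemma 2.1

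Put $T_n=\sqrt n(\hat\theta-\theta)$ and $Z_n=(S-\mathbb E_\theta S)/\sqrt n$. By Lemma 8.10 of van der Vaart (1998), there is a subsequence along which, for almost every $(\theta,b)$, the law of $T_n-b$ under $\theta+b/\sqrt n$ tends to $\mathcal N(0,J^{-1})$.

Fix a $\theta$ for which this holds for almost every $b$. Let $(T,Z)$ be any weak limit point of $(T_n,Z_n)$ under $\theta$. Le Cam's third lemma gives
$$\mathbb E\exp\big(\mathrm i\,a^T(T-b)+b^TZ-\tfrac12b^TJb\big)=\exp(-\tfrac12a^TJ^{-1}a)$$
for all $a$ and almost every real $b$. Since $Z$ is Gaussian, the left side is entire in $b$. Setting $b=-\mathrm iJ^{-1}a$ gives $\mathbb E\exp(\mathrm i\,a^T(T-J^{-1}Z))=1$.

Hence $Z_n-JT_n\to0$ in probability. The fourth moments of $Z_n$ are bounded, so truncations of $JT_n$ approximate $Z_n$ in $L^2$. These truncations are functions of $\hat\theta$. ∎

### B. Proof of Theorem 4.1

Root the spanning tree at $r$, and order the sensors so that parents precede their children. Fix $i\ne r$ with parent $j$. Let $B$ be the set of predecessors of $i$, so that $j,r\in B$. Let $\varepsilon_{ij}$ be the diagonal entry of $\Delta(M,X_r)$ for this edge, and let $0<q\le1-\tanh\lambda$.

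Given the other spins, each value of $x_j$ has probability at least $q/2$. We can therefore generate $x_j^k$ as follows. Given $x^k_{-j}$, draw $z^k\in\{+1,-1,*\}$ with
$$\Pr(z^k=*)=q,\qquad \Pr(z^k=\pm1)=P_\theta(\pm1\mid x^k_{-j})-q/2 .$$
Set $x_j^k=z^k$ if $z^k\ne*$. Otherwise set $x_j^k=\xi^k$, where $\xi$ is an independent vector of fair signs.

Let $W$ consist of the seed, the messages of the sensors outside $B$, the data $X_{B\setminus j}$, and $z$. Then $(W,\xi)$ determines $(M,X_r)$, and $\xi$ is independent of $(W,X_i)$. With $\Sigma=\operatorname{cov}(X_i\mid W)$, we get
$$n\varepsilon_{ij}\ \ge\ \mathbb E\operatorname{var}(X_j^TX_i\mid W,\xi)=\mathbb E\,X_j^T\Sigma X_j\ \ge\ \mathbb E\sum_{k:\,z^k=*}\Sigma_{kk}.$$
The last step averages over $\xi$ and drops a nonnegative quadratic form in the remaining coordinates.

Let $W^{-k}$ be $W$ with $z^k$ omitted. The event $z^k=*$ is independent of $(W^{-k},X_i)$, so
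$$\mathbb E[\mathbf 1\{z^k=*\}\Sigma_{kk}]=q\,\mathbb E\operatorname{var}(x_i^k\mid W^{-k})\ge q\,\mathbb E\Sigma_{kk}.$$
Thus $\sum_k\mathbb E\Sigma_{kk}\le n\varepsilon_{ij}/q$. A sign with variance $v$ has entropy at most $h(v/2)$. By concavity, $H(X_i\mid W)\le n\,h(\varepsilon_{ij}/2q)$.

Finally, $W$ is determined by $(M,X_B)$ and the positions of the stars. Those positions have entropy at most $nh(q)$. Therefore
$$H(X_i\mid M,X_B)\le n\,h(q)+n\,h(\varepsilon_{ij}/2q).$$
Sum over $i$ by the chain rule, use concavity, and take $q=\sqrt\varepsilon$. If $\varepsilon=0$, let $q\to0$. ∎

### C. Proofs of Theorem 3.1 and Corollary 3.2

Sufficiency in Theorem 3.1 is the Slepian–Wolf theorem. For necessity, take protocols with rates $R_i+\gamma$ that are efficient on a neighborhood $U$ of $\theta$. For $r\notin A$,
$$n\sum_{i\in A}(R_i+\gamma)\ge I(X_A;M\mid X_{A^c})\ge nH(x_A\mid x_{A^c})-H(X\mid M,X_r).$$
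The estimate is a function of $(M,X_r)$. By Lemma 2.1 and Theorem 4.1, the last term is $o(n)$ along a subsequence, at almost every point of $U$. Continuity of entropy gives the resulting inequality at $\theta$. Now let $\gamma\to0$.

For an outside receiver, give it the data of any $r\notin A$ and apply the theorem. Adding the inequalities for $A$ and $A^c$ gives $R^*\ge H(x)-I(x_A;x_{A^c})$. This mutual information is less than one when $|A|=1$. The upper bound is again the Slepian–Wolf theorem.

Now let $G$ be a tree with no fields. Let $h_e$ be the entropy of the product of the spins on edge $e$, and let $e_0=rr'$ maximize it. Then $H(x)=1+\sum_eh_e$, and the cut at $e_0$ gives $R^*\ge\sum_eh_e+h_{e_0}$.

To attain this bound, write the data over $\mathbb F_2$. Assign $e_0$ to both $r$ and $r'$, and assign to every other sensor its edge toward $e_0$. Fix one random binary matrix with $n$ columns. A sensor assigned $e$ sends the parities of its data given by the first $\lceil n(h_e+\gamma)\rceil$ rows.

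The receiver first decodes $X_r+X_{r'}$ from its parities. Suppose it knows $X_j+X_r$, and $i$ is a child of $j$. Since $r$ used the most rows, the receiver can form the parities of
$$X_i+X_j=X_i+(X_j+X_r)+X_r$$
for all rows used by $i$. These determine $X_i+X_j$ with probability tending to one, at all parameters near $\theta$. The receiver thus learns all edge statistics. The single-site sums cost $O(\log n)$ bits. ∎

### D. Proof of Theorem 4.2

Let $N=|\mathcal X||\mathcal Y|$. Constants $K$ depend only on $P$ and $\psi$, and may change from line to line. For laws $\alpha$ on $\mathcal X$ and $\beta$ on $\mathcal Y$, define
$$\Gamma(\alpha,\beta)=\tfrac14\,\mathbb E\|\psi(x,y)-\psi(x,y')-\psi(x',y)+\psi(x',y')\|^2,$$
where $x,x'\sim\alpha$ and $y,y'\sim\beta$ are independent. This is the squared $L^2(\alpha\times\beta)$ norm of $\psi$ after centering it in each variable.

**Lemma D.1.** *Some flat rectangle has $(\alpha\times\beta)$-probability at least $1-K\sqrt{\Gamma(\alpha,\beta)}$.*

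*Proof.* We may assume that $\psi$ has a nonzero mixed difference. Let $c$ be the least norm of one. Let $x_0,y_0$ be modes of $\alpha,\beta$, and let $F=\{\alpha>\delta\}\times\{\beta>\delta\}$. If $F$ is not flat, the mixed difference at $(x,x_0;y,y_0)$ is nonzero for some $(x,y)\in F$. In that case $\Gamma>c^2\delta^2/4N$. So $F$ is flat for $\delta=2\sqrt{N\Gamma}/c$. Its complement has probability at most $(|\mathcal X|+|\mathcal Y|)\delta$. ∎

**Lemma D.2.** *Let $X\in\mathcal X^n$ and $Y\in\mathcal Y^n$ be independent, with arbitrary laws, and let $T\subseteq[n]$. For $k\in T$, let $\alpha_k$ be the law of $x^k$ given $(x^l)_{l\in T,l<k}$, and let $\beta_k$ be the law of $y^k$ given $(y^l)_{l\in T,l>k}$. Then for all functions $a,b$,*
$$\mathbb E\Big\|\sum_{k\in T}\psi(x^k,y^k)+a(X)+b(Y)\Big\|^2\ge\sum_{k\in T}\mathbb E\,\Gamma(\alpha_k,\beta_k).$$

*Proof.* With all indices restricted to $T$, define
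$$D_k=\mathbb E[\,\cdot\mid x^{\le k}]-\mathbb E[\,\cdot\mid x^{<k}],\qquad D'_k=\mathbb E[\,\cdot\mid y^{\ge k}]-\mathbb E[\,\cdot\mid y^{>k}].$$
The operators $D_k\otimes D_k'$ are mutually orthogonal projections on $L^2(X)\otimes L^2(Y)$. Each annihilates $a(X)$ and $b(Y)$. The term $\psi(x^l,y^l)$ is annihilated by $D_k$ if $l<k$, and by $D_k'$ if $l>k$. The image of $\psi(x^k,y^k)$ has squared norm $\mathbb E\Gamma(\alpha_k,\beta_k)$. Bessel's inequality completes the proof. ∎

**Lemma D.3.** *If $P$ and $Q$ have total variation distance at most $\delta$, then $|C(P,\psi)-C(Q,\psi)|\le4(h(\delta)+\delta\log_2N)$.*

*Proof.* Being flattening does not depend on the input law. The cost of a protocol is a signed sum of four conditional entropies of $x$ or $y$. Couple its two runs so that inputs and transcripts agree on an event of probability $1-\delta$. Conditioning on the indicator of this event changes each entropy by at most $h(\delta)$. The event contributes equally to both runs, and its complement contributes at most $\delta\log_2N$. ∎

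We now prove the theorem. Since $\varepsilon^{1/4}$ is concave, we may fix the seed and assume that the protocol is deterministic.

**Step 1: a one-sample protocol.** For $0<q<\min P$, write $P=qP_0+(1-q)Q$ with $P_0$ uniform. Generate the data by putting each index in a set $T$ with probability $q$, and drawing the samples in $T$ from $P_0$ and the others from $Q$. Give each index $l$ an independent uniform key $\omega_l\in[0,1]$. For a threshold $\omega$, the *view* of sample $l$ is
$$(x^l,y^l)\ \text{ if }l\in T,\qquad x^l\ \text{ if }l\notin T,\ \omega_l<\omega,\qquad y^l\ \text{ otherwise},$$
together with a label that says which case holds.

On a single input $(x,y)$, the parties proceed as follows. They publicly draw a uniform index $k$, a uniform threshold $\omega$, and the views of all samples $l\ne k$. Each party privately draws its missing halves from the conditionals of $Q$. They put $(x,y)$ at position $k$ and run the given protocol. The transcript $\tau$ consists of $k$, the views and $\Pi$. The public draw can be sent as a first message, at no information cost.

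**Step 2: its cost under $Q$.** Condition throughout on $T$, the keys and the samples in $T$. Each bit of $\Pi$ is determined by its sender's data and the earlier bits, so
$$I(X;\Pi\mid Y)+I(Y;\Pi\mid X)\le nR .$$
Order the indices outside $T$ by their keys. By the chain rule,
$$I(X;\Pi\mid Y)=\sum_{k\notin T}I(x^k;\Pi\mid x^{<k},Y)\ge\sum_{k\notin T}I(x^k;\Pi\mid y^k,x^{<k},y^{>k}).$$
The inequality holds because $y^{<k}$ is independent of $x^k$ given the remaining conditioning. The reverse order gives the symmetric bound for $I(Y;\Pi\mid X)$, with the same context $(x^{<k},y^{>k})$. This context is the list of views for the threshold $\omega=\omega_k$. Averaging over $T$ and the keys gives
$$(1-q)\operatorname{cost}_Q(\tau)\le R.\tag{4}$$

**Step 3: it almost flattens.** Fix $\omega$. Condition on $T$ and on the views of the samples outside $T$. Then $X$ and $Y$ are independent. They remain independent given $\Pi$, because a transcript confines $(X,Y)$ to a product set.

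Outside $T$, one half of each sample is fixed. Hence $S-\mathbb E[S\mid\Pi]$ has the form treated in Lemma D.2, and
$$\mathbb E\sum_{k\in T}\Gamma(\alpha_k,\beta_k)\le n\varepsilon .$$
For $k\in T$, condition also on the earlier $x$'s and the later $y$'s in $T$. The law of $(x^k,y^k)$ is then $\alpha_k\times\beta_k$. Let $F_k$ be the flat rectangle that Lemma D.1 gives for this law. Since $\mathbb E|T|=nq$, the Cauchy–Schwarz inequality gives
$$\frac1n\sum_k\Pr\big((x^k,y^k)\notin F_k\mid k\in T\big)\le K\sqrt{\varepsilon/q}.$$

On the event $k\in T$, the rectangle $F_k$ is a function of $k$, $\Pi$ and the views of the other samples. Given that event, the experiment is exactly the protocol of Step 1 with input law $P_0$. Averaging over $\omega$, we obtain flat rectangles $F_\tau$ that miss the input with probability at most $K\sqrt{\varepsilon/q}$ under $P_0$. Since $Q\le NP_0$, the probability $\eta$ of a miss under $Q$ is also at most $K\sqrt{\varepsilon/q}$.

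**Step 4: completion.** After $\tau$, each party says whether its input lies in its side of $F_\tau$. If either says no, both reveal their inputs. The resulting protocol is flattening. Given $\tau$, the added messages have entropy at most $h(\eta)+\eta\log_2N$. By (4) and Lemma D.3,
$$C(P,\psi)\le\frac R{1-q}+2\big(h(\eta)+\eta\log_2N\big)+4\big(h(q)+q\log_2N\big).$$

We may assume $R\le\log_2N$, since $C(P,\psi)\le\log_2N$. For small $\varepsilon>0$, take $q=\varepsilon^{1/3}$. The error is then $O(\varepsilon^{1/3}\log(1/\varepsilon))\le K\varepsilon^{1/4}$. For $\varepsilon=0$, let $q\to0$. Larger values of $\varepsilon$ are covered by increasing $K$. ∎

### E. Proof of Theorem 3.3

**Necessity.** Clip the estimate to $[-n,n]^d$, round it to multiples of $1/n$, and append it to the transcript. This preserves efficiency and costs $O(\log n)$ bits. Lemma 2.1 and Theorem 4.2 give $R+\gamma\ge C(P_{\theta'},u)$ for almost every $\theta'$ near $\theta$. Lemma D.3 extends this to $\theta$. Now let $\gamma\to0$.

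**Sufficiency.** We simulate a flattening protocol on all samples, one round at a time. Consider a round in which Alice sends $m$ after a history $v$. Under $P_\theta$, put $H_A=H(m\mid x,v)$ and $H_B=H(m\mid y,v)$. This round contributes $H_B-H_A$ to the information cost.

Use the seed to form a fresh codebook that contains each word of length $n$ independently with probability $\pi=\min(1,2^{-n(H_A-\gamma)})$. Alice draws a word by applying the one-sample rule to each sample. She replaces it by a uniformly chosen codeword that has the same joint type with her data and the history.

For all parameters near $\theta$, with probability tending to one, this type class has at least $2^{n(H_A-\gamma/2)}$ words and contains a codeword. By symmetry, the chosen word is uniform in the class. The replacement therefore changes the joint law of the data and messages by $o(1)$ in total variation.

Alice sends a random hash of the word with $\lceil n(H_B-H_A+3\gamma)\rceil$ bits. Bob considers the words whose empirical conditional entropy, given his data and the history, is at most $H_B+\gamma/2$. For large $n$ there are at most $2^{n(H_B+\gamma)}$ of them, and Alice's word is among them with probability tending to one.

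Given her choice, any other word is a codeword with probability at most $\pi$, since adding a word to the codebook cannot make her choice more likely. So another of Bob's candidates is a codeword with the same hash with probability at most $2^{-n\gamma}$. Bob's rounds are treated in the same way.

There are finitely many rounds and $\gamma$ is arbitrary, so the total rate can be made arbitrarily close to $C(P_\theta,u)$. At the end, with probability tending to one, both parties know transcripts $\tau^k$ with $u(x^k,y^k)=a_{\tau^k}(x^k)+b_{\tau^k}(y^k)$ for all $k$. They exchange the counts of the pairs $(\tau^k,x^k)$ and $(\tau^k,y^k)$ in $O(\log n)$ bits. This gives $S$, and hence the MLE. ∎

### F. Proof of Theorem 4.3

For sufficiency, each link computes $\sum_kx_i^kx_j^k$ as in Appendix E. The sensors then share all coordinates of $S$ using $O(\log n)$ bits per link.

For necessity, deleting $ij$ splits the tree into $A\ni i$ and $A^c\ni j$. By Theorem 3.3, $R_{ij}$ is at least the cost (2) for the pair $(x_A,x_{A^c})$.

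Any flattening protocol for that pair gives one for $(x_i,x_j)$. Each party privately draws the rest of its side given its own spin, which produces the correct joint law by the Markov property. Since $x_A$ is independent of $x_{A^c\setminus j}$ given $x_j$,
$$I(x_A;\tau\mid x_{A^c})=I(x_A;\tau,x_{A^c\setminus j}\mid x_j)\ge I(x_i;\tau\mid x_j).$$
The other term is symmetric. So $R_{ij}\ge C(P_{ij},x_ix_j)$. ∎

### G. Proof of Theorem 4.4

**Lower bounds.** Give $x_A$ to Alice and $x_{A^c}$ to Bob. A flat rectangle fixes an endpoint of every edge that crosses the cut, so it fixes at least $\nu(A)$ spins.

Given any other spins, each value of a spin has probability at most $1/(1+e^{-2\lambda})$. If the rectangle of $\tau$ fixes $m$ of Alice's spins, the divergence of the law of $x_A$ given $(x_{A^c},\tau)$ from its law given $x_{A^c}$ is therefore at least $m\log_2(1+e^{-2\lambda})$. The same holds for Bob. Thus the cost (2) is at least $\nu(A)\log_2(1+e^{-2\lambda})$.

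Theorem 3.3 now gives the bound for links. For broadcast, choose $A$ to contain exactly one endpoint of each edge of a maximum matching.

**Tree networks.** Root the network, which may contain relay nodes. For a link $f$, let $A_f$ be the set of sensors below it. Among the minimum vertex covers of the edges of $G$ that leave $A_f$, choose one, $K_f$, with as many vertices in $A_f$ as possible. By König's theorem, $|K_f|=\nu(A_f)$.

Write $A=A_f$ and $K=K_f$. Let $A'\supseteq A$, and let $K'$ be any minimum cover of the edges that leave $A'$. We claim that
$$K'\cap A\subseteq K\qquad\text{and}\qquad K\setminus A'\subseteq K'.\tag{5}$$
Define two sets by their intersections with the three parts of $V$:

| | on $A$ | on $A'\setminus A$ | outside $A'$ |
|---|---|---|---|
| $K_1$ | $K\cup K'$ | $K$ | $K\cap K'$ |
| $K_2$ | $K\cap K'$ | $K'$ | $K\cup K'$ |

Then $K_1$ covers the edges that leave $A$, and $K_2$ covers those that leave $A'$. Also $|K_1|+|K_2|=|K|+|K'|$, so both covers are minimum. The choice of $K$ gives the first inclusion in (5). The equality $|K_1|=|K|$ then gives the second.

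Suppose $i\in K_g$ and the link $f$ lies on the path from $i$ to the link $g$. Then $i\in K_f$, in each of the three possible cases.

- If $f$ is below $g$, use the first inclusion with $A_f\subseteq A_g$.
- If $g$ is below $f$, use the second inclusion with $A_g\subseteq A_f$.
- Otherwise, use the first inclusion with $A_f\subseteq A_g^c$.

So the links $f$ with $i\in K_f$ form a subtree that contains $i$. Send $X_i$ along this subtree. Link $f$ then carries $\nu(A_f)$ bits per sample. For $ij\in E$, every link on the path from $i$ to $j$ carries $X_i$ or $X_j$. Hence some node holds both and can compute the edge statistic. This proves $L^*\le\Lambda$.

**General networks.** We use the following theorem of Räcke (2008). For every connected network on $p$ nodes there is a distribution over trees whose leaves are those nodes. Each inner tree node is assigned to a network node, and each tree edge to a network path between the nodes assigned to its ends. If every tree edge $f$ sends $w(A_f)$ units along its path, the expected traffic on each link $e$ is $O(\log p)\,w_e$.

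Divide the samples among the trees in proportion to their probabilities, and run the tree protocol on each. Since $\nu(A_f)\le\Lambda w(A_f)$, the load is $O(\log p)\Lambda$.

For broadcast, let the sensors of a minimum vertex cover announce their data. Every edge statistic is then known to one of its endpoints. ∎

### H. Proof of Proposition 4.5

In this proof entropies are in nats. Let $c$ denote the right side of (3), extended to all positive laws by swaps and sign changes. Set $c=0$ when one spin is deterministic.

For $f,g\in\mathbb R_+^2$, let $\mu(x,y)=f(x)g(y)\kappa^{\mathbf 1\{x\ne y\}}$, with total mass $|\mu|$. Define
$$B(f,g)=|\mu|\,\big(H(x\mid y)+H(y\mid x)-c\big),$$
where the bracket is evaluated at $\mu/|\mu|$. This function is homogeneous of degree one in each argument. It is continuous up to the boundary, because $D(t)=O(1+\ln(1/t))$ and $s\le t$.

**Concavity.** Put $b(s,t)=B((1,s),(1,t))$ and
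$$\phi(v,w)=(v+w)\ln(v+w)-v\ln v-w\ln w .$$
On the region $s\le t\le1$,
$$b(s,t)=F(t)+s\,m(t),\qquad F(t)=\phi(1,\kappa t),\qquad m(t)=\phi(\kappa,t)+D(t).$$
Differentiation gives $F''=-\kappa/(t(1+\kappa t))$ and $m''=-F''/t$. Hence $b_{ss}=0$ and $b_{tt}=(1-s/t)F''\le0$.

The curves $s=1$, $t=1$, $s=t$ and $st=1$ divide the quadrant into eight regions. Swaps and sign changes map each region to the one above, possibly with $1/\kappa$ in place of $\kappa$, and they preserve separate concavity of $B$. It remains to check that the first derivatives match on the boundaries.

Along $t=1$, the difference between $b$ and the smooth function $|\mu|H(y\mid x)$ is $sD(t)$, and $D(1)=D'(1)=0$. Along $s=t$, we need $b_s=b_t$, that is, $m=F'+tm'$. This holds at $t=1$, where both sides equal $\phi(\kappa,1)$. Both sides have the same derivative, since $tm''=-F''$. So $B$ is concave in each argument.

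**Lower bound.** Start from the pair $(f,g)$ with $\mu=P$. A message from Alice splits $f$ into a sum of nonnegative vectors, and a message from Bob splits $g$. By concavity and homogeneity, the sum of $B$ over the partial transcripts never increases.

At the end of a flattening protocol, $c=0$ on every transcript. The sum of $B$ is then $H(x\mid y,\tau)+H(y\mid x,\tau)$. It follows that $\operatorname{cost}_P(\tau)$ equals $c(P)$ plus the total decrease of the sum. In particular, it is at least $c(P)$.

**Upper bound.** Any splitting $f=f^0+f^1$ is realized by sending $j$ with probability $f^j(x)/f(x)$. Alice first splits
$$(1,s)=(1-s/t)(1,0)+(s/t)(1,t).$$
The first branch is flat, and the second leads to the state $(t,t)$. The sum does not decrease, because $b(\cdot,t)$ is affine on $[0,t]$.

From a state $(v,v)$ with $v<1$, Alice and then Bob make the same kind of split, moving to $(v+\delta,v+\delta)$. Bob's split causes no decrease. Alice's causes a decrease of $O(\delta^2)$, because $b(\cdot,v)$ is affine on $[0,v]$ and has a Lipschitz derivative, uniformly in $v\in[t,1]$.

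Choose $\delta$ to divide $1-t$. After $(1-t)/\delta$ steps the state is $(1,1)$, and Alice reveals $x$. This causes no decrease, because $B(\cdot,(1,1))$ is linear. The total cost is $c(P)+O(\delta)$, and we let $\delta\to0$. ∎
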